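# The Critical Bandwidth of the Weighted Graph Laplace Operator under Topological Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Ranjan and Wang proved that the spectrum of the Gaussian-weighted graph Laplacian tolerates topological noise of size $\delta$ when the bandwidth $\sqrt t$ is much larger than $\delta$. We determine how far the bandwidth can be lowered. For a closed connected manifold of dimension $k\ge2$, and samples of sufficiently large size polynomial in $1/t$, the critical value is $t=\delta^{2k/(k-1)}$, far below $\delta^2$.

Well below this value, an admissible perturbation sends the entire nonzero spectrum to infinity. Well above it, the spectral projectors onto fixed bounded intervals converge to those of the clean manifold for every admissible perturbation. The convergence is in the $\ell^2\to\ell^1$ norm, which disregards eigenvectors concentrated on a vanishing fraction of the points. Such eigenvectors cannot be excluded at these bandwidths. For $\delta^{2k/(k-1)}\ll t\ll\delta^2$, the largest possible increase of a fixed nonzero eigenvalue has exact order $\delta^k/t^{(k-1)/2}$.

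## 1 Introduction

Spectral algorithms for point clouds replace the Laplace–Beltrami operator of a hidden manifold $M$ by a graph Laplacian with Gaussian weights of bandwidth $h=\sqrt t$. Often the points come from a damaged copy $N$ of $M$, with small handles, folds or contacts that $M$ does not have. Dey, Ranjan and Wang [10] model this by *$\delta$-closeness*. Points move by at most $\delta$, volumes change by a factor $1\pm\delta$, and the topology may change inside balls of radius $\delta$.

For $t=\Omega(\delta^{2-\varepsilon})$, they bound the change of every eigenvalue by $O(\delta^{4/5}/t^{k/2+7/5})$. Their explanation is that the graph cannot resolve features smaller than its bandwidth. This suggests that the spectrum of $M$ is lost once $h$ falls below $\delta$. We show that it survives much longer, and we construct the perturbation that finally destroys it.

**Related work.** The other worst-case bounds known to us also need $h$ to exceed $\delta$. Burago, Ivanov and Kurylev [6] obtain relative eigenvalue error $O(\delta/h)$ for ball-averaging Laplacians, and Divol [12] extends their framework to continuous kernels. For compactly supported kernels and small $\delta/h$, Ageev and Aizenbud [1] obtain $O(\delta/h)$ for the first eigenvalues and $O(\sqrt{\delta/h})$ for spectral projectors. Further results exploit the randomness of the noise [11, 15]. The bounds in [1, 6, 12] allow arbitrary displacements of size $\delta$, and in that generality our positive results are false (Section 6).

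For intrinsic Laplacians, the value of controlling volume is known. Hildebrandt, Polthier and Wardetzky [16] relate convergence of area to convergence of Laplacians for polyhedral normal graphs. Portegies [19] proves upper semicontinuity of eigenvalues under flat convergence without loss of volume. Our example shows that this semicontinuity fails for graph Laplacians. The example borrows an idea from homogenization theory, where thin, highly conducting fibers change the effective operator [5].

**Contributions.** For $k\ge2$, $t\le\delta^2$ and large samples, we show that the bottom of the spectrum is governed by
$$\kappa=\frac{\delta^k}{t^{(k-1)/2}}.$$
The noise model leaves room for about $\delta^{2-k}$ crumpled "wires" of unit length, each of volume $\delta^{k-1}$. The graph energy is quadratic in the sampling density, so each wire has conductance $\delta^{2k-2}/h^{k-1}$. Their total conductance is $\kappa$.

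We turn this count into a lower bound on every $M$ (Theorem 2.1). We then prove that for small $\kappa$ no $\delta$-close manifold, whatever its topology, raises a fixed eigenvalue by more than $O(\kappa)$. Moreover, each fixed eigenvalue of $M$ stays within $O(\sqrt\kappa)$ of the spectrum of the graph (Theorem 2.2). These results lead to a necessary and sufficient condition for the stability of spectral projectors (Theorem 2.3). They address, below the noise scale, the questions of [10] about the first few eigenvalues and about eigenfunctions.

## 2 Problem Formulation

Throughout, $M\subset\mathbb R^d$ is a smooth, closed, connected manifold of dimension $k\ge2$ and volume $1$. We write $\mu$ for its volume measure, $d_M$ for its geodesic distance, and $B(x,r)$ for closed geodesic balls. An *$r$-net* is a maximal $r$-separated subset of $M$. The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$

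Let $\pi:U\to M$ be the nearest-point projection from a fixed tubular neighborhood. A function $f$ on $M$ is evaluated on $U$ as $f\circ\pi$. Constants $C,c>0$ may depend on the embedded manifold $M$, on the eigenvalue index, and on fixed smooth test functions. They never depend on $\delta,t,N$ or $n$.

**Weighted graph Laplace operator.** Put $h=\sqrt t$, $K(z)=t^{-1}(4\pi t)^{-k/2}e^{-|z|^2/4t}$ and $Dw(y,y')=w(y)-w(y')$. For a finite measure $\omega$, define
$$L_\omega w(y)=\int K(y-y')\,Dw\,d\omega(y'),\qquad E_\omega(u,w)=\frac12\iint K(y-y')\,Du\,Dw\,d\omega\,d\omega,$$
and let $E_\omega(w)=E_\omega(w,w)$.

Given a closed $k$-manifold $N\subset\mathbb R^d$, let $\nu$ be its normalized volume measure. Let $Q$ consist of $n$ independent samples from $\nu$, with empirical measure $\nu_Q$. The graph Laplacian of [10] is $L_Q^t=L_{\nu_Q}$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $\nu_Q$, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$. We always assume
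$$n\ge t^{-4k(k+5)}.\tag{2.1}$$
*With high probability* means with probability at least $1-e^{-n^{1/4}}$.

**$\delta$-closeness.** We use the definitions of [10]. A *$\delta$-diffeomorphism* moves each point by at most $\delta$ and has Jacobian in $[1-\delta,1+\delta]$. A smooth closed manifold $N$ is *$\delta$-close* to $M$ if there are finitely many disjoint compact $k$-dimensional regions $X_j\subset M$, and likewise $Y_j\subset N$, with two properties.

- There is a $\delta$-diffeomorphism $\Phi:M\setminus\bigcup X_j\to N\setminus\bigcup Y_j$.
- Each $X_j\cup Y_j$ lies in a Euclidean ball of radius $\delta$, and $\operatorname{vol}Y_j/\operatorname{vol}X_j\in[1-\delta,1+\delta]$.

**High level framework.** The argument has three steps.

*Step 1.* We build a manifold whose volume measure approximates $\mu$ plus a network of wires, and show that the wires raise the spectrum.

*Step 2.* We show that, for an arbitrary $\delta$-close $N$, the noise cannot make the graph conduct substantially worse than $M$. This holds for every $t\le\delta^2$.

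*Step 3.* We show that the noise adds at most $O(\kappa)$ to the conductance.

**Theorem 2.1 (lower bound).** *Fix $i\ge2$. There is $c>0$ with the following property. For $\delta\le c$ and $0<t\le c\delta^2$, there is a manifold $N$, $\delta$-diffeomorphic to $M$, such that with high probability*
$$\lambda_i(L_Q^t)\ \ge\ \lambda_i+c\min\{\kappa,\ \kappa^{2/(2k-1)}\}.$$

**Theorem 2.2 (upper bound).** *Fix $i\ge1$. There are $c,C>0$ with the following property. If $t\le\delta^2$, $\kappa\le c$, and $N$ is $\delta$-close to $M$, then with high probability*

*(a) $\lambda_i(L_Q^t)\le\lambda_i+C\kappa$;*

*(b) $\|(L_Q^t+1)^{-1}(L_Q^t-\lambda_i)\phi_i\|_2\le C\sqrt\kappa$, and some eigenvalue of $L_Q^t$ is within $C\sqrt\kappa$ of $\lambda_i$.*

For an interval $I$, let $\Pi_I$ be the spectral projector of $L_Q^t$ onto $I$. Its clean counterpart, acting on functions on $Q$, is $\Pi_I^Mw=\sum_{\lambda_l\in I}\langle w,\phi_l\rangle\phi_l$. Write $\|A\|_{2\to1}=\max_{\|w\|_2=1}\|Aw\|_1$.

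**Theorem 2.3 (critical bandwidth).** *For a sequence of pairs $(\delta,t)\to(0,0)$, the following are equivalent.*

*(i) $t/\delta^{2k/(k-1)}\to\infty$.*

*(ii) For every sequence of $\delta$-close manifolds, all sample sizes satisfying (2.1), and every compact interval $I$ whose endpoints are not eigenvalues of $\Delta$, we have $\|\Pi_I-\Pi_I^M\|_{2\to1}\to0$ in probability.*

## 3 Step 1: Wire Networks

This section proves Theorem 2.1. We write $W_\infty(\alpha,\beta)\le r$ if $\alpha$ and $\beta$ have a coupling supported on pairs at distance at most $r$.

We use the Meyers–Ziemer inequality [17], transferred to $M$ by charts. If $\alpha(B(x,r))\le\Lambda r^{k-1}$ for all $x$ and $r$, then every Lipschitz function $f$ satisfies
$$\int|f|\,d\alpha\le C\Lambda\int(|f|+|\nabla f|)\,d\mu.\tag{3.1}$$
When $\int f\,d\mu=0$, the $L^1$ Poincaré inequality removes the term $|f|$ on the right.

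### 3.1 Construction

Let $\epsilon>0$ be a small constant. The constants in the estimates below do not depend on it. Define $\eta$, $a$ and $\tau$ by
$$\eta=\epsilon\min\{\kappa,\kappa^{2/(2k-1)}\},\qquad \delta^2(a/h)^{k-1}=\eta,\qquad \tau=a^kh^{2-k}.$$
Then $a^{k-1}=(\eta/\kappa)\delta^{k-2}$ and $\tau^{k-1}=\eta^k/\kappa^2$. If $\delta$ and $t/\delta^2$ are small enough in terms of $\epsilon$, it follows that
$$a^{k-1}\le\epsilon\delta^{k-2},\qquad \tau(1+\eta)\le2\epsilon,\qquad h\le\delta\le\epsilon\min\{1,\eta\}.\tag{3.2}$$
In particular $(a/h)^{k-1}\ge1/\delta$. Hence $h\le a$ and $\max\{a^2,h^2/\delta\}\le\tau$.

Take an $a$-net. Join any two of its points at distance at most $3a$ by a minimal geodesic, called a *wire*. Each point lies on at least one and at most $C$ of these wires. Let $\sigma$ be the sum of their length measures, multiplied by
$$m=\gamma^k\delta a^{k-1}.$$
Here $\gamma$ is a small constant that depends only on $M$ and is fixed in this subsection. The total mass of $\sigma$ is $|\sigma|\le C\gamma^k\delta\le\delta$. Put $\omega=(\mu+\sigma)/(1+|\sigma|)$.

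The next claim is a Hall-type argument in the spirit of [10].

**Claim 3.1.** $W_\infty(\mu,\omega)\le2\gamma\delta$.

*Proof.* Put $r_0=\gamma\delta$. We have $\sigma(B(x,r))\le Cmr$ for $r\le a$, and $\sigma(B(x,r))\le C\gamma^k\delta\min\{r^k,1\}$ for $r\ge a$. Since $m\le\gamma^k\delta^{k-1}$, both bounds give
$$\sigma(B(x,r))\le C\gamma r_0\,r^{k-1}\qquad(r\ge r_0),$$
with $C$ independent of $\gamma$. Spread each point of $\sigma$ uniformly over its $r_0$-ball. The resulting measure $\sigma'$ satisfies a bound of the same form for all $r>0$.

Let $A$ be closed, and let $A'$ be its closed $r_0$-neighborhood. Put $f=(1-d_M(\cdot,A)/r_0)_+$ and apply (3.1) to $f-\int f\,d\mu$. This gives
$$\sigma'(A)\le\int f\,d\sigma'\le|\sigma|\,\mu(A')+C\gamma\,\mu(A'\setminus A).$$
For small $\gamma$ we obtain $(\mu+\sigma')(A)/(1+|\sigma|)\le\mu(A')$. By Strassen's theorem [20], this inequality for all closed $A$ implies that the two probability measures have $W_\infty$-distance at most $r_0$. Undoing the spreading costs another $r_0$. ∎

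The following consequence of Moser's theorem is proved in Appendix A.

**Lemma 3.1.** *Let $\alpha,\beta$ be probability measures on $M$ with smooth positive densities and $W_\infty(\alpha,\beta)\le r\le c$. Then some diffeomorphism of $M$ pushes $\alpha$ to $\beta$ and moves points by at most $Cr$. The constants depend only on $M$.*

**Lemma 3.2.** *Let $\xi=h^{k+5}$. There is a manifold $N$, $\delta$-diffeomorphic to $M$ and within distance $\xi$ of $M$, with $W_\infty(\pi_*\nu,\omega)\le3\xi$.*

*Proof.* Move $\sigma$ by at most $\xi$ onto finitely many atoms. Surround the atoms by disjoint balls of radius at most $\xi$. Replace each ball by a graph $x\mapsto x+\varphi(x)\mathbf n(x)$, where $\mathbf n$ is a unit normal field and $\varphi$ is smooth and compactly supported in the ball, with $|\varphi|\le\xi$.

Rapid oscillation of $\varphi$ makes the volume of the graph arbitrarily large. By scaling $\varphi$ down continuously, we can make the added volume equal to the mass of the atom. We obtain an embedding $\Psi:M\to N$ with $\pi\circ\Psi=\mathrm{id}$, $\operatorname{vol}N=1+|\sigma|$ and $W_\infty(\pi_*\nu,\omega)\le3\xi$.

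Claim 3.1 and Lemma 3.1 give a diffeomorphism $\Theta$ of $M$ that pushes $\mu$ to $\pi_*\nu$ and moves points by at most $C\gamma\delta$. The map $\Psi\circ\Theta$ pushes $\mu$ to $\nu$, so its Jacobian is the constant $1+|\sigma|$. It moves points by at most $C\gamma\delta+\xi\le\delta$. ∎

### 3.2 The wires raise the spectrum

From now on $\gamma$ is absorbed into the constants.

**Lemma 3.3.** *If $\|g\|_{\mu+\sigma}=1$ and $\int g\phi_l\,d\mu=0$ for all $l<i$, then $E_{\mu+\sigma}(g)\ge\lambda_i+c\eta$.*

*Proof.* Write $E=E_{\mu+\sigma}(g)=E_\mu+E_\sigma+E_\times$, where $E_\times=\iint K\,(Dg)^2\,d\mu\,d\sigma$. We may assume $E\le\lambda_i+\eta$. By (3.2), both $\tau E$ and $\delta E/\eta$ are then at most $C\epsilon$.

*Energy along the wires.* Cut each wire into arcs of length between $h$ and $2h$. For two arcs $A,A'$, let $\rho(A,A')$ be the root mean square of $Dg$ over $A\times A'$. Then
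$$E_\sigma\ge c\,m^2h^{-k}\sum\rho(A,A')^2,$$
where the sum is over arcs that are equal or share an endpoint.

Write $e\sim e'$ for wires that are equal or share an endpoint. Any two arcs of such wires are linked by a chain of at most $Ca/h$ arcs, and $\rho$ satisfies the triangle inequality. Cauchy–Schwarz gives
$$a^{k-2}\sum_{e\sim e'}\operatorname*{avg}_{e\times e'}(Dg)^2\le C\,\frac{a^{k-1}h^{k-1}}{m^2}\,E_\sigma\le\frac{CE_\sigma}{\eta}.$$

Let $g_e$ be the mean of $g$ on $e$. For each net point $v$, choose a wire $e(v)$ ending at $v$. Take a partition of unity $\psi_v$ with supports in $B(v,3a/2)$ and $|\nabla\psi_v|\le C/a$, and put $\tilde g=\sum_vg_{e(v)}\psi_v$. Net points whose supports overlap are joined by a wire. The last display therefore yields
$$\|\nabla\tilde g\|_\mu^2\le\frac{CE_\sigma}\eta,\qquad \|g\|_\sigma^2\le C\delta\Big(a^k\sum_eg_e^2+\frac{E_\sigma}\eta\Big).\tag{3.3}$$

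*Coupling of the wires to $M$.* Define $u$ in the same way from an $h$-net, using the $\mu$-averages of $g$ over the $h$-balls around the net points. Then $u(x)$ is an average of $g$ over $B(x,3h)$ with density at most $Ch^{-k}$. By Jensen's inequality,
$$\|u-g\|_\mu^2\le Ch^2E_\mu,\qquad\|\nabla u\|_\mu^2\le CE_\mu.$$

For a wire $e$, let $B_e$ be the $6a$-ball around one endpoint, and let $u_e$ be the mean of $u$ on $B_e$. Choose $y$ uniformly on $e$, and then $x$ uniformly in $B(y,h)$. The law of $x$ satisfies the hypothesis of (3.1) with $\Lambda=Ca^{-1}h^{2-k}$.

Apply (3.1) to $\chi(u-u_e)^2$. Here $\chi$ is a cutoff supported in $B_e$, equal to $1$ on the concentric $4a$-ball, with $|\nabla\chi|\le C/a$. Together with the Poincaré inequality on $B_e$, this gives
$$\mathbb E\,(u(x)-u_e)^2\le Ch^{2-k}\int_{B_e}|\nabla u|^2\,d\mu.$$
Jensen's inequality also gives
$$(g(y)-u(x))^2\le Ch^2\int K(y-x')\,(g(y)-g(x'))^2\,d\mu(x').$$
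Summing over the wires, we get
$$a^k\sum_e(g_e-u_e)^2\le C\tau E_\mu+C\frac{h^2}\delta E_\times\le C\epsilon.$$
It follows that $a^k\sum g_e^2\le C$. Using the Poincaré inequality on the balls $B_e$ once more,
$$\|\tilde g-g\|_\mu^2\le C\epsilon+Ca^2E_\mu\le C\epsilon.$$

By (3.3), $\|g\|_\sigma^2\le C\epsilon$. So $g$ has $\mu$-mean zero and $\|g\|_\mu^2\ge1/2$, and the variance of $\tilde g$ is at least $1/4$. Thus $\|\nabla\tilde g\|_\mu^2\ge\lambda_2/4$. Now (3.3) gives, in turn,
$$E_\sigma\ge c\eta,\qquad\|g\|_\sigma^2\le C\delta E_\sigma/\eta\le C\epsilon E_\sigma.\tag{3.4}$$

*Energy in $M$.* Let $H_t$ be the heat kernel of $M$. By the Minakshisundaram–Pleijel expansion [7, Ch. VI],
$$H_t=(4\pi t)^{-k/2}e^{-d_M^2/4t}\big(1+O(d_M^2+t)\big)+O(t^2)$$
near the diagonal, and $H_t=O(t^2)$ elsewhere. Treating $d_M^2\le h$ and $d_M^2>h$ separately, we obtain $H_t(x,x')\le(1+Ch)\,tK(x-x')+Ct^2$. On the other hand, the spectral theorem gives
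$$\frac1{2t}\iint H_t\,(Dg)^2\,d\mu\,d\mu\ge\frac{1-e^{-t\lambda_i}}t\,\|g\|_\mu^2.$$
Hence $E_\mu\ge(\lambda_i-Ch)\|g\|_\mu^2$. By (3.4) and $h\le\epsilon\eta$, for small $\epsilon$ we conclude
$$E\ge(\lambda_i-Ch)(1-C\epsilon E_\sigma)+E_\sigma\ge\lambda_i+c\eta.\qquad∎$$

**Proof of Theorem 2.1.** Take $N$ from Lemma 3.2, and partition $M$ into the Voronoi cells of a $10\xi$-net. Each cell has $\pi_*\nu$-mass at least $c\xi^k$. By Hoeffding's inequality, with high probability $\pi_*\nu_Q$ and $\pi_*\nu$ differ by at most $n^{-1/3}$ on every cell. By (2.1), the total discrepancy is at most $C\xi^{5k/3}$.

Route this discrepancy along a spanning tree of the graph of touching cells. Each cell can supply its outflow from its own mass, so no mass travels farther than $C\xi$. Thus $W_\infty(\omega,\nu_Q)\le C\xi$. Since $\omega$ has no atoms and $Q$ is finite, some map $S:M\to Q$ pushes $\omega$ to $\nu_Q$ and moves almost every point by at most $C\xi$.

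The span of the first $i$ eigenvectors of $L_Q^t$ contains a unit vector $w$ such that $g=w\circ S$ is $\mu$-orthogonal to $\phi_1,\dots,\phi_{i-1}$. We have $\|g\|_\omega=1$, and $K$ is $Ch^{-k-3}$-Lipschitz. Lemma 3.3 and (3.2) give
$$\lambda_i(L_Q^t)\ge E_{\nu_Q}(w)\ge E_\omega(g)-Ch^2\ge\frac{\lambda_i+c\eta}{1+\delta}-Ch^2\ge\lambda_i+\frac c2\,\eta.\qquad∎$$

## 4 Step 2: Conduction through the Noise

In this section and the next, $N$ is an arbitrary $\delta$-close manifold, $\delta$ is small, and $h\le\delta$.

Most of $N$ will turn out to be a single sheet over $M$. This alone is not enough, because a set of very small volume can cut the sheet into pieces that do not interact at scale $h$. We use the fact that $N$ is a cycle to show that the rest of $N$ reconnects these pieces.

### 4.1 The main sheet

The manifold $N$ lies within $2\delta$ of $M$. On that neighborhood, $\pi$ is $(1+C\delta)$-Lipschitz for the Euclidean distance [13, Thm. 4.8]. The next lemma is proved in Appendix B.

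**Lemma 4.1.** *$N$ and $M$ are homologous in $U$ with $\mathbb Z_2$ coefficients. In particular, $\pi(N)=M$.*

Let $J\le1+C\delta$ be the Jacobian of $\pi|_N$. Let $G_0$ be the set of $x\in M$ that have exactly one preimage $s(x)\in N$ and satisfy $J(s(x))>1/2$. Put $N_0=s(G_0)=N\cap\pi^{-1}(G_0)$.

**Claim 4.1.** *We have*
$$\int|1-J|\,d\nu+\nu(N\setminus N_0)+\mu(M\setminus G_0)\le C\delta,\tag{4.1}$$
$$\nu(\pi^{-1}B(x,3\delta))\le C\delta^k\quad\text{for all }x\in M.\tag{4.2}$$

*Proof.* Let $\#(x)\ge1$ be the number of preimages of $x$. The area formula gives $\int_NJ=\int\#\,d\mu\ge1$. Since $|\operatorname{vol}N-1|\le\delta$ and $J\le1+C\delta$, both $\int_N|1-J|$ and $\int(\#-1)\,d\mu$ are at most $C\delta$.

Hence $\{J\le1/2\}$ has volume at most $C\delta$. The rest of $N\setminus N_0$ has volume at most $2\int_{\{\#\ge2\}}\#\,d\mu\le C\delta$. Also $\mu(G_0)=\int_{N_0}J\ge1-C\delta$. This proves (4.1).

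For (4.2), consider the preimage under $\Phi$ of the set in question, together with the regions $X_j$ for which $Y_j$ meets that set. All of these lie within $7\delta$ of $x$. ∎

In particular, $\pi_*\nu$ is within $C\delta$ of $\mu$ in total variation.

Put $p(x,x')=h^{-k}e^{-d_M(x,x')/h}$. For $x,x'\in G_0$, define
$$\theta_0(x,x')=\min\Big\{1,\ h^{-1}\big|\,|s(x)-s(x')|-|x-x'|\,\big|\Big\},$$
and let $\theta_0=1$ on all other pairs.

**Lemma 4.2.** $\iint p\,\theta_0\,d\mu\,d\mu\le C\delta$.

*Proof.* We first show that, for every $r>0$,
$$\iint_{x,x'\in G_0,\ d_M\le r}\big(|s(x)-s(x')|-d_M(x,x')\big)_+\,d\mu\,d\mu\le C\delta r^{k+1}.\tag{4.3}$$
The integrand is at most $4\delta$, so we may assume that $r$ is well below the injectivity radius.

Fix $x\in G_0$. Send each $y\in N$ with $0<d_M(x,\pi y)<2r$ to the unit direction of $\exp_x^{-1}(\pi y)$. By Sard's theorem, almost every direction is a regular value of this map. Hence, for almost every $x'\in G_0\cap B(x,r)$, the preimage $\Sigma\subset N$ of the geodesic $[x,x']$ is a compact $1$-manifold. Its boundary consists of $s(x)$ and $s(x')$, so it contains an arc joining them.

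On $N_0$, the map $\pi$ is injective and stretches every tangent vector by a factor of at least $J-C\delta$. Therefore
$$|s(x)-s(x')|\le\operatorname{length}\Sigma\le d_M(x,x')+\int_\Sigma\beta,\qquad\beta=|1-J|+C\delta+\mathbf 1_{N\setminus N_0}.$$
The direction map has $(k-1)$-dimensional Jacobian at most $C\,d_M(x,\pi y)^{1-k}$. By polar coordinates and the coarea formula, the integral of $\int_\Sigma\beta$ over $x'$ is at most
$$Cr^k\int_{\pi^{-1}B(x,r)}\beta(y)\,d_M(x,\pi y)^{1-k}\,d\nu(y).$$
Integrating over $x$ gives $Cr^{k+1}\int\beta\,d\nu$, and (4.3) follows from (4.1).

We also have $|s(x)-s(x')|\ge(1-C\delta)|x-x'|$ and $0\le d_M-|x-x'|\le Cd_M^3$. Apply (4.3) with $r=Rh$ for $R=1,2,\dots$ to get
$$\iint p\,\theta_0\le C\delta+C\sum_{R\ge1}e^{-R}R^{k+1}(\delta+R^2h^2)\le C\delta.\qquad∎$$

### 4.2 A cycle of well-populated cubes

Thin parts of $N$ contribute almost no edge weight, so we first remove them. Tile $\mathbb R^d$ by closed cubes of side $h$. We use the Federer–Fleming projection [14] in the form of [9, Prop. 3.1]. It gives a Lipschitz map $\varphi$ from $N$ to the $k$-skeleton of the tiling such that, for every cube $R$,
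$$\varphi(N\cap R)\subset R,\qquad\mathcal H^k(\varphi(N\cap R))\le C\,\mathcal H^k(N\cap R).$$

The class $\varphi_*[N]$ is a cellular cycle mod $2$, which we regard as a set $T$ of $k$-faces. By Lemma 4.1 and a straight-line homotopy, $T$ is homologous to $M$ in $U$. Every face $F\in T$ is covered by $\varphi(N)$. Hence $F$ meets a cube $R_F$ with
$$\nu(R_F)\ge ch^k.\tag{4.4}$$
Each cube serves boundedly many faces, so $|T|\le Ch^{-k}$. Fix a point $x_F\in\pi(F)$ for each face, and say that $F$ *lies over* $x$ if $x\in\pi(F)$.

Let $C_1$ be a large constant. Let $G$ be the set of $x\in G_0$ such that $\operatorname{dist}(s(x),R_F)\le C_1h$ for every face $F\in T$ over $x$.

Suppose that $x\in G_0\setminus G$, and let $F$ be a face that witnesses this. Then $\theta_0(x,\pi y)=1$ for every $y\in N\cap R_F$, so
$$\int(p\,\theta_0)(x,\pi y)\,d\nu(y)\ge c.$$
By Lemma 4.2 and (4.1), the integral of the left side over $x\in M$ is at most $C\delta$. Hence $\mu(M\setminus G)\le C\delta$.

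Let $\theta$ equal $\theta_0$ on $G\times G$ and $1$ elsewhere, and put $\bar\theta(x)=\int(p\,\theta)(x,x')\,d\mu(x')$. Then
$$\bar\theta\le C,\qquad\bar\theta\ge c\ \text{ on }M\setminus G,\qquad\int\bar\theta\,d\mu\le C\delta.\tag{4.5}$$

**Claim 4.2.** *For any numbers $b_F\ge0$,*
$$\int\bar\theta(x)\sum_{F\in T}e^{-d_M(x,x_F)/h}\,b_F\,d\mu(x)\le C\sqrt\delta\,\Big(h^k\sum_Fb_F^2\Big)^{1/2}.$$

*Proof.* The left side equals $h^k\sum b_F\tilde\theta(x_F)$, where $\tilde\theta(x')=\int p(x',x)\bar\theta(x)\,d\mu(x)$. We have $\tilde\theta\le C$, and $\tilde\theta(x_F)\le C\tilde\theta(\pi y)$ for $y\in R_F$. By (4.4), (4.1) and (4.5),
$$h^k\sum_F\tilde\theta(x_F)^2\le C\int\tilde\theta\,d\nu\le C\delta.$$
The claim follows by Cauchy–Schwarz. ∎

We now transfer functions from $N$ to $M$. Let $\omega$ be any probability measure on $N$ that satisfies a bound of the form (4.4). For $w\in L^2(\omega)$, put
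$$\Gamma_w(y)=\int K(y-y')\,(Dw)^2\,d\omega(y'),\qquad\|w\|_E^2=\|w\|_\omega^2+E_\omega(w).$$
Let $W_F$ be the $\omega$-mean of $w$ on $R_F$. Let $g_F=h^{-1}\sum|W_F-W_{F'}|$, where the sum is over the faces $F'\in T$ that meet $F$. Jensen's inequality gives $h^kg_F^2\le C\int_{R_F}\Gamma_w\,d\omega$ and $h^kW_F^2\le C\int_{R_F}w^2\,d\omega$. Hence
$$h^k\sum_F(W_F^2+g_F^2)\le C\|w\|_E^2.\tag{4.6}$$

**Lemma 4.3.** *There is a function $v$ on $M$ with $\|v\|_{BV}\le C\|w\|_E$ such that, for $x,x'$ outside a null set:*

*(i) $v(x)$ lies between the smallest and the largest $W_F$ among the faces over $x$;*

*(ii) $|v(x)-v(x')|\le h\sum\{g_F:\ d_M(x,x_F)\le d_M(x,x')+Ch\}$;*

*(iii) if $x\in G$, $y\in N$ and $|y-s(x)|\le2h$, then $|w(y)-v(x)|^2\le Ch^2\,\Gamma_w(y)$.*

*Proof.* For $z\in\mathbb R$, let $T_z$ be the chain formed by the faces with $W_F>z$. Let $\chi_z(x)\in\{0,1\}$ be the mod $2$ degree of $\pi|_{T_z}$ at $x$. It is locally constant off $\pi(\partial T_z)$. Fix $z_0<\min_FW_F$ and set
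$$v(x)=z_0+\int_{z_0}^\infty\chi_z(x)\,dz.$$
We discard the projections of all $(k-1)$-faces, which form a null set.

Only faces over $x$ contribute to $\chi_z(x)$, and the whole of $T$ has degree $1$. So $\chi_z(x)=1$ when $z$ is below all their values, and $\chi_z(x)=0$ when $z$ is above all of them. This proves (i). Statement (iii) follows from (i), the definition of $G$, and Jensen's inequality.

Since $T$ is a cycle, every $(k-1)$-face of $\partial T_z$ lies in two faces $F,F'\in T$ with $W_{F'}\le z<W_F$. If $\chi_z(x)\ne\chi_z(x')$, then the projection of such a $(k-1)$-face meets a minimal geodesic from $x$ to $x'$. Integrating over $z$ gives (ii).

The perimeter of an open set is at most the $\mathcal H^{k-1}$-measure of its boundary [3, Prop. 3.62]. So the total variation of $v$ is at most
$$\int\mathcal H^{k-1}(\pi(\partial T_z))\,dz\le Ch^k\sum_Fg_F.$$
By (i), $\int|v|\,d\mu\le Ch^k\sum|W_F|$. The $BV$ bound now follows from (4.6) and $|T|\le Ch^{-k}$. ∎

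### 4.3 Integration by parts on the sheet

Let $K_G(x,x')=K(s(x)-s(x'))$ on $G\times G$, and let $K_G=0$ elsewhere. On $G\times G$ we have $|s(x)-s(x')|\ge c\,d_M(x,x')$. The Gaussian decay of $K$ and of its gradient gives, on all of $M\times M$,
$$|K_G(x,x')-K(x-x')|\le Ch^{-2}e^{-2d_M(x,x')/h}\,(p\,\theta)(x,x').\tag{4.7}$$

We also use the standard consistency estimate $\|L_\mu f-\Delta f\|_\infty\le Ch$ for smooth $f$ [4, 8]. Finally, note that $s_*(\mu|_G)=q\nu$, where $q=\operatorname{vol}(N)\,J\,\mathbf 1_{s(G)}$. This function satisfies $0\le q\le2$ and $\int|1-q|\,d\nu\le C\delta$.

**Lemma 4.4.** *Take $\omega=\nu$. For smooth $f$ and every $w\in L^2(\nu)$,*
$$\Big|\frac12\iint_{G\times G} K_G\,Df\,D(w\circ s)\,d\mu\,d\mu-\int w\,\Delta f\,d\nu\Big|\le C\sqrt\delta\,\|w\|_E.$$

*Proof.* Put $L_Gf(x)=\int K_G\,Df\,d\mu(x')$, which vanishes off $G$. The double integral term equals $\int_G(w\circ s)\,L_Gf\,d\mu$. We transform it in three moves, each at a cost of at most $C\sqrt\delta\|w\|_E$.

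First, (4.7) gives $|L_Gf-L_\mu f|\le C\bar\theta/h$. So $\|L_Gf\|_\mu\le C\sqrt\delta/h$ by (4.5). By Lemma 4.3(iii),
$$\int_G|w\circ s-v|^2\,d\mu\le Ch^2\|w\|_E^2.\tag{4.8}$$
We may therefore pass to $\int v\,L_Gf\,d\mu$.

Second, by (4.7) and Lemma 4.3(ii),
$$\Big|\int v\,(L_Gf-L_\mu f)\,d\mu\Big|\le\frac12\iint|K_G-K|\,|Df|\,|Dv|\le C\int\bar\theta(x)\sum_Fe^{-d_M(x,x_F)/h}g_F\,d\mu(x).$$
By Claim 4.2 and (4.6), we may pass to $\int v\,L_\mu f\,d\mu$. Consistency then lets us pass to $\int v\,\Delta f\,d\mu$.

Third, Lemma 4.3(i), (4.5) and Claim 4.2 with $b_F=|W_F|$ give $\int_{M\setminus G}|v|\,d\mu\le C\sqrt\delta\|w\|_E$. Together with (4.8), this lets us pass to
$$\int_G(w\circ s)\,\Delta f\,d\mu=\int q\,w\,\Delta f\,d\nu.$$
The bound $\|1-q\|_\nu\le C\sqrt\delta$ finishes the proof. ∎

## 5 Step 3: Bounding the Spectral Perturbation

### 5.1 Flattening the test functions

A smooth function can have energy far above $\kappa$ on a dense clump of $N\setminus N_0$. We therefore make it constant on such clumps. The device of measuring length only outside an exceptional set is related to the width functions of [2]. In this subsection $\kappa$ is small and $\omega=\nu$. Note that $h\le\delta\le\kappa$.

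**Lemma 5.1.** *There is a set $Z\subset M$ with $\mu(Z)\le C\kappa$ and the following property. For every smooth $f$ there is a $C$-Lipschitz function $\hat f$ on $M$ with $\hat f=f$ off $Z$, $|\hat f|\le C$, and $\Gamma_{\hat f}\le C\kappa/\delta$ everywhere on $N$.*

*Proof.* Let $V_j$ be the Voronoi cells of an $h$-net $\{x_j\}$, and let $\nu_j=\nu(\pi^{-1}V_j)$. Put $m=C_2\delta^{k-1}$ for a large constant $C_2$. Call $j$ *heavy* if $\nu_j>mh$, and in that case put
$$B_j=B(x_j,2\nu_j/m)\supset V_j.$$
By (4.2), each $B_j$ has radius at most $\delta$. Also by (4.2), the balls $B_j$ that meet a given ball $B(x,\delta)$ have total diameter at most $C\delta^k/m\le\delta/2$.

Let $H$ be the union of the balls $B_j$, and let $Z$ be its closed $\delta$-neighborhood. The sheet $N_0$ contributes at most $Ch^k\le mh/2$ to each $\nu_j$. By (4.1), there are at most $C\delta/(mh)$ heavy cells. Hence
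$$\mu(Z)\le C\delta^{k+1}/(mh)\le C\delta^2/h\le C\kappa.$$

Let $d_H(x,x')$ be the infimum, over paths from $x$ to $x'$, of the length spent outside $H$. For any $x$, the function $d_M(x,\cdot)$ maps $H\cap B(x,\delta)$ into a set of measure at most $\delta/2$. So a path spends length at least $\delta/2$ outside $H$ before it first reaches distance $\delta$ from its starting point.

Cutting a path at successive such times shows that $d_H\ge d_M/4$ whenever $d_M\ge\delta$. If instead $d_M(x,x')<\delta$ and $x\notin Z$, then $d_H(x,x')=d_M(x,x')$. Consequently the function
$$\hat f(x)=\inf_{x'\notin Z}\big(f(x')+4\operatorname{Lip}(f)\,d_H(x,x')\big)$$
agrees with $f$ off $Z$. It is bounded, it is $4\operatorname{Lip}(f)$-Lipschitz, and it is constant on each $B_j$.

Let $y\in N$ and $x=\pi y$. The cell $V_j$ contributes at most $Ch^{-k}e^{-d_M(x,x_j)/h}\nu_j$ to $\Gamma_{\hat f}(y)$. It contributes nothing if $j$ is heavy and $x\in B_j$. In every other case $\nu_j\le m\max\{h,d_M(x,x_j)\}$. Summing over $j$ gives $\Gamma_{\hat f}(y)\le Cmh^{1-k}\le C\kappa/\delta$. ∎

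**Lemma 5.2.** *For smooth $f,g$ and every $w\in L^2(\nu)$,*
$$\Big|E_\nu(\hat f,\hat g)-\int g\,\Delta f\,d\mu\Big|+\Big|\int\hat f\hat g\,d\nu-\int fg\,d\mu\Big|\le C\kappa,\tag{5.1}$$
$$\Big|E_\nu(\hat f,w)-\int w\,\Delta f\,d\nu\Big|\le C\sqrt\kappa\,\|w\|_E.\tag{5.2}$$

*Proof.* The second term of (5.1) is bounded using (4.1) and $\mu(Z)\le C\kappa$. For the rest, put $A(y,y')=q(y)q(y')Df(y,y')$. We claim that
$$\iint K\,\Big(|D\hat f-A|^2+|D\hat f\,D\hat g-A\,Dg|\Big)\,d\nu\,d\nu\le C\kappa.\tag{5.3}$$

If one of the two points lies outside $N_0$, then $A=0$. Such pairs contribute at most $C\,\nu(N\setminus N_0)\sup(\Gamma_{\hat f}+\Gamma_{\hat g})\le C\kappa$.

On $N_0\times N_0$, the integrand is at most $Cp(\pi y,\pi y')(\zeta(y)+\zeta(y'))$, where $\zeta=|1-q|+\mathbf 1_Z\circ\pi$. We have $\int_{N_0}p(x,\pi y')\,d\nu(y')\le C$ and $\int\zeta\,d\nu\le C\kappa$. This proves (5.3).

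The quantity $\frac12\iint K\,A\,Dw\,d\nu\,d\nu$ is the first term in Lemma 4.4. So (5.2) follows from that lemma, (5.3) and Cauchy–Schwarz. Likewise,
$$\frac12\iint K\,A\,Dg\,d\nu\,d\nu=\frac12\iint K_G\,Df\,Dg\,d\mu\,d\mu.$$
By (4.7) and (4.5), this equals $E_\mu(f,g)+O(\delta)$. Consistency now gives (5.1). ∎

### 5.2 Passing to the sample

Let $u$ be a fixed function on $N$ with $|u|\le C$. Hoeffding's inequality and (2.1) give
$$\Big|\int u\,d\nu_Q-\int u\,d\nu\Big|\le h^{k+1},\qquad\max_{y\in Q}|L_Q^tu(y)-L_\nu u(y)|\le h,\tag{5.4}$$
except with probability $Cne^{-n^{1/3}}$. For the second bound, condition on the point $y$ and use $K\le h^{-k-2}$. Thus (5.4) holds with high probability for any $O(h^{-k})$ prescribed functions at once.

**Proof of Theorem 2.2.** Apply (5.4) to $\hat\phi_l$, $\hat\phi_l\hat\phi_{l'}$ and $h^{k}\hat\phi_lL_\nu\hat\phi_{l'}$ for $l,l'\le i$. The last function is only bounded by $Ch^{-2}$, but the first bound in (5.4) still holds for it, because $h^{-2}n^{-1/3}\le h^{k+2}$.

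By (5.1), the vectors $\hat\phi_1,\dots,\hat\phi_i$ on $Q$ then have Gram matrix $\mathrm{Id}+O(\kappa)$ and energy matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_i)+O(\kappa)$. The min–max principle gives (a).

For (b), write $\phi=\phi_i$ and $\lambda=\lambda_i$. Let $u$ solve $(1+L_\nu)u=(1+\lambda)\phi$. It is continuous, and $|u|\le C$ by the maximum principle. For $w=u-\hat\phi$, (5.2) gives
$$\|w\|_E^2=\Big(\lambda\int\phi w\,d\nu-E_\nu(\hat\phi,w)\Big)+\int(\phi-\hat\phi)w\,d\nu\le C\sqrt\kappa\,\|w\|_E.$$
Hence $\|u-\phi\|_\nu^2\le C\kappa$.

By (5.4), $\|u-\phi\|_2^2\le C\kappa$, and $(1+L_Q^t)u=(1+\lambda)\phi+O(h)$ on $Q$. Therefore
$$\|(L_Q^t+1)^{-1}(L_Q^t-\lambda)\phi\|_2=\|\phi-(1+\lambda)(L_Q^t+1)^{-1}\phi\|_2\le C\sqrt\kappa.$$
Since $\|\phi\|_2\ge1/2$, some eigenvalue $\lambda'$ of $L_Q^t$ satisfies $|\lambda'-\lambda|\le C\sqrt\kappa\,(1+\lambda')$. As $\kappa$ is small, this proves (b). ∎

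**Proof of Theorem 2.3.** *(i) implies (ii).* We may replace $\delta$ by $\max\{\delta,h\}$. Then $h\le\delta$ and $\kappa\to0$.

Let $N_1$ be the set of points $s(x_0)$, with $x_0\in G$, such that $\theta(x_0,\cdot)<1$ on at least half of $B(x_0,h)$. By (4.5) and (4.1), $\nu(N\setminus N_1)\le C\delta$.

It suffices to prove almost sure convergence along subsequences whose failure probabilities are summable. By Borel–Cantelli and (5.4), we may assume the following.

- Theorem 2.2(b) holds eventually for each index.
- $\pi_*\nu_Q\to\mu$ weakly.
- Eventually $\nu_Q(R_F)\ge ch^k$ for all $F$, $\nu_Q(N_0\cap\pi^{-1}V_j)\le Ch^k$ for all $j$, and $\nu_Q(N\setminus N_1)\le C\delta$.

Suppose that, along a subsequence, there are vectors $u$ with $\|u\|_2=1$ and $\|(\Pi_I-\Pi_I^M)u\|_1\ge c$. The vectors $w=\Pi_Iu$ have bounded norm and bounded energy. Lemma 4.3 with $\omega=\nu_Q$ gives functions $v$ that are bounded in $BV(M)$. Along a further subsequence, $v\to v_\infty$ in $L^1(\mu)$, and $\langle u,\phi_l\rangle\to c_l$ whenever $\lambda_l\in I$.

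Let $f$ be smooth and let $y=s(x_0)\in Q\cap N_1$. If $x\in B(x_0,h)$ and $\theta(x_0,x)<1$, then $x\in G$ and $|y-s(x)|\le2h$. Averaging Lemma 4.3(iii) over these $x$ gives
$$|w(y)-f(x_0)|\le Ch\,\Gamma_w(y)^{1/2}+Ch^{-k}\int_{B(x_0,h)}|v-f|\,d\mu+h\operatorname{Lip}f.$$
Integrate this over $N_1$ against $\nu_Q$, and use Cauchy–Schwarz on $N\setminus N_1$. With $C$ independent of $f$, we get
$$\limsup\|w-f\|_1\le C\|v_\infty-f\|_{L^1(\mu)}.\tag{5.5}$$
Letting $f$ approach $v_\infty$ shows that $\langle w,\phi_l\rangle\to\int v_\infty\phi_l\,d\mu$ for every $l$.

On the other hand, $|\mathbf 1_I(z)-\mathbf 1_I(\lambda_l)|\le C_{I,l}\,|z-\lambda_l|/(1+z)$ for $z\ge0$. So Theorem 2.2(b) gives $\|\Pi_I\phi_l-\mathbf 1_I(\lambda_l)\phi_l\|_2\to0$. Since $\langle w,\phi_l\rangle=\langle u,\Pi_I\phi_l\rangle$, we conclude that
$$v_\infty=\sum_{\lambda_l\in I}c_l\phi_l.$$
Taking $f=v_\infty$ in (5.5) gives $\|\Pi_Iu-v_\infty\|_1\to0$. But $\Pi_I^Mu-v_\infty\to0$ uniformly, which is a contradiction.

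*(ii) implies (i).* If (i) fails, then along a subsequence $\kappa$ is bounded below and $t/\delta^2\to0$. Take the manifolds of Theorem 2.1 with $i=2$, and a short interval $I$ around $\lambda_2$. With high probability $\Pi_I=0$. By (4.1) and (5.4), however, $\|\phi_2\|_2\to1$ and $\|\Pi_I^M\phi_2\|_1\to\int|\phi_2|\,d\mu>0$ in probability. So (ii) fails. ∎

## 6 Discussions

**Localized eigenvectors.** Theorem 2.2(a) cannot be made two-sided throughout its range. Add to $M$ a tiny $k$-sphere at distance $\delta/2$, as part of one anomalous region. For large $n$, the indicator of the sample points on this sphere has Rayleigh quotient at most $h^{-k-2}e^{-\delta^2/16t}$. This tends to zero once $t\le c\delta^2/\log(1/\delta)$, so an extra eigenvalue appears near zero.

The same example rules out the $\ell^2\to\ell^2$ norm in Theorem 2.3. Above the critical bandwidth, that theorem shows that localization is the only possible failure in a bounded interval. For instance, a unit eigenvector whose eigenvalue stays bounded and away from the spectrum of $M$ has $\ell^1$ norm $o(1)$. It therefore concentrates on $o(n)$ points.

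**The role of area distortion.** The spectral bound of [10] uses only a matching of length $O(\delta)$ between the clean and the noisy samples. Such a matching cannot give Theorem 2.3. If $M$ is a hypersurface, its two parallel copies at distance $\delta/2$ admit a matching of this kind. For $t\le c\delta^2/\log(1/\delta)$, the vector equal to $1$ on one copy and $-1$ on the other has vanishing energy, and it is not localized. The volume condition in $\delta$-closeness is what excludes this example.

**Graph versus manifold Laplacian.** Testing with $\phi_1,\dots,\phi_i$ and using (4.1) shows that $\lambda_i(\Delta_N)\le\lambda_i+C\delta$ for every $\delta$-close $N$. This is a quantitative instance of the semicontinuity in [19]. In contrast, Theorem 2.1 gives $\lambda_2(L_Q^t)\to\infty$ when $\delta\to0$ and $t=o(\delta^{2k/(k-1)})$. The blow-up is thus created by the graph weights, and it needs no change of topology.

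**Future directions.** Our results concern fixed eigenvalue indices. The sample size (2.1) is larger than the one in [10], and we have not optimized it. We do not know whether the rate $\sqrt\kappa$ in Theorem 2.2(b) is optimal, or whether the exponent $2/(2k-1)$ for large $\kappa$ is. The wires exploit the quadratic dependence of the energy on the density, so it is natural to ask how the degree normalizations of [8] move the threshold.

## References

[1] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

[2] G. Alberti, M. Csörnyei, and D. Preiss. Differentiability of Lipschitz functions, structure of null sets, and other problems. In *Proc. ICM*, 2010.

[3] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

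[4] M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *J. Comput. System Sci.*, 74, 2008.

[5] M. Bellieud and G. Bouchitté. Homogenization of elliptic problems in a fiber reinforced structure. Nonlocal effects. *Ann. Scuola Norm. Sup. Pisa*, 26, 1998.

[6] D. Burago, S. Ivanov, and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel J. Math.*, 232, 2019.

[7] I. Chavel. *Eigenvalues in Riemannian Geometry*. Academic Press, 1984.

[8] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21, 2006.

[9] G. David and S. Semmes. Uniform rectifiability and quasiminimizing sets of arbitrary codimension. *Mem. Amer. Math. Soc.*, 144, 2000.

[10] T. K. Dey, P. Ranjan, and Y. Wang. Weighted graph Laplace operator under topological noise. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2013.

[11] X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. arXiv:2011.10725, 2020.

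[12] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

[13] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

[14] H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.*, 72, 1960.

[15] N. García Trillos, D. Sanz-Alonso, and R. Yang. Local regularization of noisy point clouds: improved global geometric estimates and data analysis. *J. Mach. Learn. Res.*, 20, 2019.

[16] K. Hildebrandt, K. Polthier, and M. Wardetzky. On the convergence of metric and geometric properties of polyhedral surfaces. *Geom. Dedicata*, 123, 2006.

[17] N. G. Meyers and W. P. Ziemer. Integral inequalities of Poincaré and Wirtinger type for BV functions. *Amer. J. Math.*, 99, 1977.

[18] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

[19] J. W. Portegies. Semicontinuity of eigenvalues under flat convergence in Euclidean space. arXiv:1209.4373, 2012.

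[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

## A Proof of Lemma 3.1

We use the compactly supported form of Moser's theorem [18]. Suppose that two smooth positive densities have equal mass and agree outside a compact subset of a small open ball. Then a diffeomorphism supported in that ball carries one to the other.

Take an $r$-net $\{x_j\}$ and a smooth partition of unity by nonzero functions $\psi_j$ supported in $B(x_j,2r)$. Let $m_{jl}$ be the integral of $\psi_j(x)\psi_l(x')$ against the given coupling. It vanishes unless $d_M(x_j,x_l)\le5r$. For such pairs put
$$\alpha_{jl}=m_{jl}\frac{\psi_j\,\alpha}{\int\psi_j\,d\alpha},\qquad\beta_{jl}=m_{jl}\frac{\psi_l\,\beta}{\int\psi_l\,d\beta}.$$
These two measures are smooth, have equal mass, and are supported in $B(x_j,7r)$. Moreover $\sum\alpha_{jl}=\alpha$ and $\sum\beta_{jl}=\beta$.

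Starting from $\alpha$, run twice through the pairs, each time replacing $\alpha_{jl}/2$ by $\beta_{jl}/2$. The current measure is at least $\alpha/2$ during the first pass and at least $\beta/2$ during the second. So each replacement is realized by a diffeomorphism supported in $B(x_j,8r)$.

By a packing argument, the pairs split into at most $C$ groups such that the balls within a group are disjoint. Process the pairs one group at a time. Each group moves a point by at most $16r$, so the composition moves it by at most $Cr$. ∎

## B Proof of Lemma 4.1

All chains have $\mathbb Z_2$ coefficients. The regions $X_j$ are disjoint, compact and of diameter at most $2\delta$, and the same holds for the $Y_j$. Choose a compact domain $M_0\subset M\setminus\bigcup X_j$ with smooth boundary. If $M_0$ is large enough, then every component $M'$ of $M\setminus\operatorname{int}M_0$, and every component $N'$ of $N\setminus\Phi(\operatorname{int}M_0)$, has diameter at most $3\delta$.

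For a chain $S$ in $M_0$, let $H_S$ be the chain swept out by the straight-line homotopy from the identity to $\Phi$. Each component $S$ of $\partial M_0$ is a cycle of dimension $k-1\ge1$, so it bounds a cone $D_S$ inside its convex hull. We have
$$M+N=\partial H_{M_0}+\sum_{M'}\Big(M'+\sum_{S\subset\partial M'}D_S\Big)+\sum_{N'}\Big(N'+\sum_{\Phi(S)\subset\partial N'}(H_S+D_S)\Big).$$
Each bracket is a cycle contained in a Euclidean ball of radius $C\delta$ centered on $M$. For small $\delta$ such a ball lies in $U$, so each bracket is a boundary in $U$. Hence $N$ is homologous to $M$. It follows that $\pi|_N$ has degree $1$ mod $2$ and is surjective. ∎
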